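# A Direct Proof of FO-Complete Program Verification for FL and SL-FL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murali, Balakrishnan, Councilman and Madhusudan showed that a frame logic (FL) and a separation logic (SL-FL) admit verification that is sound for least fixpoints and complete when recursive definitions are read as arbitrary fixpoints. We give a short, self-contained proof in their setting: one-way signatures, background theories with decidable quantifier-free satisfiability, monotone definitions with recursion-free guards, and calls interpreted by contracts. Once sets of locations are written as predicates, the operational semantics can be copied into one sentence that quantifies only over locations, and a Herbrand argument finishes the proof. A single lemma reduces SL-FL to FL, after two necessary corrections to the printed definitions.

## 1 Introduction

Specifications of heap-manipulating programs need recursive definitions. Under the intended least fixpoint semantics, validity is not recursively enumerable, so no sound verifier proves every correct program. Murali et al. [1] propose a standard that can be met.

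***FO-completeness.*** A verifier is *FO-complete* if it proves every verification condition (VC) that remains valid when each recursive definition is read as an equation, with any solution allowed. The main result of [1] is that two logics with implicit heaplets, FL and SL-FL, have sound and FO-complete verifiers that make only decidable, quantifier-free SMT queries.

Their argument works to keep assertions quantifier-free. It extends FL with a *cloud* operator and cuts programs into single-assignment basic blocks carrying three kinds of triples. It executes these blocks symbolically on five-component configurations, translates the result to first-order logic, and invokes the completeness of natural proofs [2]. The frame rules rest on the frame theorem of [3], and three further lemmas reduce SL-FL to FL. Several of the proofs are omitted or sketched.

***A direct verification condition.*** Quantifiers over locations need not be avoided. Skolemizing them creates only functions from locations to locations, so instantiation stays complete under any alternation [2, 4].

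We therefore write every set of locations as a predicate and take one copy of the vocabulary for each program state. Set equality, field updates and the effect of a call all become formulas that quantify only over locations. The VC is then the operational semantics itself, copied out in three equations. It needs no cloud operator, basic blocks, auxiliary triples, symbolic heaps or solver for sets of locations.

***One lemma for separation logic.*** We show that a formula holds on a heaplet exactly when its translation is true and has that heaplet as its support. This one statement gives both uniqueness of heaplets and correctness of the translation.

***Scope.*** Theorem 4.3 gives exact VCs, soundness and FO-completeness for both logics, under assumptions (A1)–(A3) below and with calls interpreted by contracts. Since our VC differs from those of [1], we also prove that our verifier succeeds whenever their VCs for the same FL triple are valid under fixpoint semantics. The frame and instantiation theorems are proved here. We import only Skolemization, compactness and the construction of least fixpoints by iteration.

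Appendix A treats calls that are actually executed, and Appendix B records where we depart from the printed definitions. We make no claim about practical efficiency.

## 2 Frame Logic and Programs

### 2.1 The First-Order Setting

There is a sort $\mathit{Loc}$ of locations with a constant $\mathit{nil}$. Background sorts are constrained by a first-order theory $T$ that does not mention $\mathit{Loc}$. All other symbols are uninterpreted, and structures may be finite or infinite. Finitely many unary functions on $\mathit{Loc}$ are mutable and are called *fields*. As in [1], we assume:

- **(A1)** A function with values in $\mathit{Loc}$ has only location arguments.
- **(A2)** Satisfiability modulo $T$ is decidable for quantifier-free formulas, uninterpreted symbols included.

Call a first-order formula *locational* if all its quantifiers range over $\mathit{Loc}$.

***Sets as predicates.*** In frame logic, sets of locations are true sets, manipulated by membership, comparison and Boolean operations [3]. The fragment of [1] never quantifies over them. We can therefore treat set notation as an abbreviation:

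- A set-valued symbol is a predicate with one extra location argument.
- The formula $z\in\emptyset$ is false, and $z\in\{t\}$ means $z=t$.
- Union, intersection and complement are $\lor$, $\land$ and $\neg$.
- $S=S'$ means $\forall z\,(z\in S\leftrightarrow z\in S')$, and similarly for $\subseteq$.

Conditionals $\mathit{ite}(\gamma,e_1,e_2)$ are removed by a case split on the *guard* $\gamma$. All these abbreviations expand to locational formulas.

### 2.2 Frame Logic

FL *expressions* are terms and formulas. They are built from variables, the symbols above, equality, Boolean connectives and conditionals, together with:

- the guarded quantifier $\exists y:y=f(x).\,\varphi$, where $f$ is a field;
- the support operator $\mathit{Sp}(e)$;
- finitely many recursive symbols $I$, each a predicate or a function with values outside $\mathit{Loc}$.

Each $I$ has a definition $I(\bar x):=\rho_I$, whose free variables are among the location parameters $\bar x$.

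Give each $I$ a set-valued companion symbol $\mathit{Sp}_I$. We define the *value* $e^\circ$ and the *support* $\mathrm{sp}(e)$ as first-order expressions, by simultaneous recursion. The map $e\mapsto e^\circ$ commutes with every construct except

$$\mathit{Sp}(e)^\circ=\mathrm{sp}(e),\qquad (\exists y:y=f(x).\,\varphi)^\circ=\varphi^\circ[f(x)/y].$$

The supports are those of [1, §3.2]:

$$
\begin{aligned}
\mathrm{sp}(f(t))&=\mathrm{sp}(t)\cup\{t^\circ\}\qquad\text{for a field } f,\\
\mathrm{sp}(I(\bar t))&=\textstyle\bigcup_j\mathrm{sp}(t_j)\cup \mathit{Sp}_I(\bar t^{\,\circ}),\\
\mathrm{sp}(\mathit{ite}(\gamma,e_1,e_2))&=\mathrm{sp}(\gamma)\cup\mathit{ite}(\gamma^\circ,\mathrm{sp}(e_1),\mathrm{sp}(e_2)),\\
\mathrm{sp}(\exists y:y=f(x).\,\varphi)&=\{x\}\cup\mathrm{sp}(\varphi)[f(x)/y].
\end{aligned}
$$

For every other construct, including $\mathit{Sp}$, the support is the union of the supports of the arguments. In particular, variables and constants have empty support.

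We substitute $f(x)$ for $y$ only *after* computing supports. Substitution therefore cannot enlarge a support, which is the problem that the cloud operator was introduced to solve.

***Recursive definitions.*** *Fixpoint semantics* admits every solution of the following locational sentence, where equality of truth values means equivalence:

$$\mathrm{Def}:\quad\bigwedge_I\forall\bar x\,\bigl(\mathit{Sp}_I(\bar x)=\mathrm{sp}(\rho_I)\ \land\ I(\bar x)=\rho_I^\circ\bigr).$$

Least fixpoints need one more assumption.

- **(A3)** Guards inside definitions contain no recursive symbols. With supports fixed, the equations for the symbols $I$ are monotone, possibly stratum by stratum.

For predicates, monotonicity follows from the positivity condition of [1]. For functions, it refers to complete lattice orders on the value sorts, as in [1, §4.2], and least fixpoint semantics ranges over the models of $T$ that supply such orders.

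By (A1) and (A3), the support equations are monotone and mention no symbol $I$. The *standard*, or least fixpoint, interpretation is obtained as follows. Start all unknowns at bottom. Iterate the support equations until they stabilize, and then do the same for the value equations, one stratum at a time. At limit ordinals take pointwise suprema. The result satisfies $\mathrm{Def}$.

***Framing.*** For two copies of the vocabulary, unprimed and primed, and a set $X$ of locations, put

$$\mathrm{Frame}(X):\quad\bigwedge_I\forall\bar x\,\bigl(\mathit{Sp}_I(\bar x)\cap X=\emptyset\ \to\ I'(\bar x)=I(\bar x)\land \mathit{Sp}'_I(\bar x)=\mathit{Sp}_I(\bar x)\bigr).$$

**Lemma 2.1 (Framing).** *Let $M$ and $M'$ differ only in their fields and in the symbols $I,\mathit{Sp}_I$. Suppose their fields agree outside $X$.*

*(a) If $\mathrm{Frame}(X)$ holds and $\mathrm{sp}(e)$ is disjoint from $X$ in $M$, then $e$ has the same value and support in $M$ and $M'$.*

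*(b) If $M$ and $M'$ are standard, then $\mathrm{Frame}(X)$ holds.*

*Proof.* (a) Induct on $e$, for all values of its variables. A conditional evaluates its guard and the selected branch. A guarded quantifier evaluates $f(x)$ and its body at $y=f(x)$. Every other construct evaluates all its arguments. These subexpressions have supports inside $\mathrm{sp}(e)$, so the induction hypothesis applies to them.

Only a field or a recursive symbol could now produce a difference. The argument of a field lies in $\mathrm{sp}(e)$, hence outside $X$. For $e=I(\bar t)$ we have $\mathit{Sp}_I(\bar t^{\,\circ})\subseteq\mathrm{sp}(e)$, so $\mathrm{Frame}(X)$ applies.

(b) Run the two iterations side by side, continuing each phase until both have stabilized. We show that $\mathrm{Frame}(X)$ holds at every stage. It holds initially. Suppose that $\mathit{Sp}_I(\bar u)$ is disjoint from $X$ in $M$ at a later stage. Supports only grow, so by induction the two sides agreed on $I(\bar u)$ and $\mathit{Sp}_I(\bar u)$ at all earlier stages. This settles limit stages and unknowns that are not updated.

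At a successor stage, $\mathit{Sp}_I(\bar u)$ equals the previous stage's value of $\mathrm{sp}(\rho_I)$ at $\bar u$. In the first phase this is by construction, and afterwards it is because the support equations hold. By (a), applied to $\rho_I$ at the previous stage, both sides make the same update. ∎

### 2.3 Program Verification

A *state* consists of a store for the variables, a heap interpreting the fields, and a set $A$ of allocated locations. Recursive symbols have their standard interpretation. Programs are built from the commands in Table 1 using sequencing, conditionals and $\mathsf{return}$, which ends the run. The expressions $e$ and conditions $\eta$ in programs do not read the heap.

| Command $c$ | $\mathrm{Safe}_c$ | $X_c$ | Effect |
|---|---|---|---|
| $x:=e$ | true | $\emptyset$ | $x'=e$ |
| $\mathsf{assume}(\eta)$ | true | $\emptyset$ | $\eta$ |
| $x:=y.f$ | $y\in A$ | $\emptyset$ | $x'=f(y)$ |
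| $y.f:=e$ | $y\in A$ | $\{y\}$ | $f'(y)=e$, and $h'(y)=h(y)$ for the other fields $h$ |
| $\mathsf{alloc}(x)$ | true | $\{x'\}$ | $x'\notin A$, $A'=A\cup\{x'\}$, and $f'(x')=\mathit{default}_f$ for all fields $f$ |
| $\mathsf{free}(x)$ | $x\in A$ | $\emptyset$ | $A'=A\setminus\{x\}$ |
| $\bar q:=g(\bar p)$ | $\mathit{Pre}^\circ\land B\subseteq A$ | $B$ | $\mathit{Post}^\circ$ and $A'=(A\setminus B)\cup C$ |

*Table 1. Operational semantics. Primes refer to the next state.*

The last row is the modular semantics of calls in [1, §5.3]. Here $\mathit{Pre}$ is the precondition of $g$ at $\bar p$ in the old heap, and $\mathit{Post}$ is its postcondition at $\bar p,\bar q'$ in the new heap. Their supports are $B$ and $C$. Inputs in a contract denote their entry values. A term $\mathit{Old}(e)$ in a postcondition is $e^\circ$ read in the entry state, and has empty support.

The transition formula $\mathrm{Step}_c$ is the conjunction of:

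- the effect of $c$, and $\mathit{nil}\notin A'$;
- $\forall z\,(z\notin X_c\to f'(z)=f(z))$ for every field $f$;
- $v'=v$ for every variable $v$ of the triple that $c$ does not assign;
- $A'=A$, unless the effect specifies $A'$.

Both $\mathrm{Safe}_c$ and $\mathrm{Step}_c$ are locational.

Write $\langle\varphi\rangle$ for $\varphi^\circ\land\mathrm{sp}(\varphi)=A$. Given a triple $\{\alpha\}P\{\beta\}$, a run *fails* if it reaches a command whose safety condition is false, or ends in a state violating $\langle\beta\rangle$. The triple is *valid* if no run fails from a state satisfying $\langle\alpha\rangle$ and $\mathit{nil}\notin A$.

## 3 A Separation Logic with Determined Heaplets

The atoms of SL-FL are heap-independent formulas, points-to formulas $x\mapsto_f y$, background atoms $p(\bar t)$ and recursive atoms $R(\bar x)$. Formulas are combined by $*$, $\land$, weak conjunction $\land_w$, $\lor$, conditionals and $\exists y.(x\mapsto_f y:\alpha)$. Terms may use fields, background functions, conditionals and recursive functions.

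***Translation.*** The map $\Pi$ into FL applies to definitions as well as assertions. It commutes with all constructs except the following:

$$
\begin{aligned}
\Pi(x\mapsto_f y)&=(f(x)=y),\\
\Pi(\alpha\land_w\beta)&=\Pi\alpha\land\Pi\beta,\\
\Pi(\alpha*\beta)&=\Pi\alpha\land\Pi\beta\land \mathit{Sp}(\Pi\alpha)\cap \mathit{Sp}(\Pi\beta)=\emptyset,\\
\Pi(\alpha\land\beta)&=\Pi\alpha\land\Pi\beta\land \mathit{Sp}(\Pi\alpha)=\mathit{Sp}(\Pi\beta),\\
\Pi(\exists y.(x\mapsto_f y:\alpha))&=\exists y:y=f(x).\,\bigl(\Pi\alpha\land x\in \mathit{Sp}(\Pi\alpha)\bigr).
\end{aligned}
$$

We assume (A3) for the translated definitions. Function bodies then mention no recursive predicate, so functions are computed before predicates.

***Semantics.*** Fix a global heap, and identify each of its heaplets with its domain $D$, where $\mathit{nil}\notin D$. We suppress the store. Terms take their values in the global heap, as in FL.

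Let $S{\downarrow}D$ be $S$ if $S\subseteq D$, and *undefined* otherwise. The undefined value lies above all sets and absorbs unions. The partial support $\mathit{Supp}_D$ obeys the equations for $\mathrm{sp}$, with $x\mapsto_f y$ counted as $f(x)=y$ and every binary connective taking a union. There are two changes:

- Each singleton $\{u\}$ becomes $\{u\}{\downarrow}D$.
- A conditional selects its branch by testing $\mathit{Supp}_D(\gamma)\models\gamma$. Its support is undefined if $\mathit{Supp}_D(\gamma)$ is.

Say that $D$ *fits* $\alpha$ if $\mathit{Supp}_D(\alpha)=D$. Satisfaction is defined as follows.

1. A non-recursive atom holds on $D$ if it is true and $D$ fits it.
2. $D\models\alpha\land\beta$ if $D\models\alpha$ and $D\models\beta$.
3. $D\models\exists y.(x\mapsto_f y:\alpha)$ if $x\in D$ and $D\models\alpha$ with $y$ set to $f(x)$.
4. The other connectives require $D=D_1\cup D_2$ for some $D_1,D_2$ such that:
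   - for $\alpha\land_w\beta$: $D_1\models\alpha$ and $D_2\models\beta$;
   - for $\alpha*\beta$: the same, with $D_1=\mathit{Supp}_D(\alpha)$ and $D_2=\mathit{Supp}_D(\beta)$ disjoint;
   - for $\alpha\lor\beta$: $D_1$ fits $\alpha$, $D_2$ fits $\beta$, and at least one of $D_1\models\alpha$, $D_2\models\beta$ holds;
   - for $\mathit{ite}(\gamma,\alpha,\beta)$: $D_1$ fits $\gamma$, and $D_2$ fits and satisfies the selected branch, which is $\alpha$ if $D_1\models\gamma$ and $\beta$ otherwise.

A recursive symbol has the support of its body, and a recursive atom holds where its body does. We take least solutions, first for supports and then for satisfaction.

**Lemma 3.1 (Translation).** *Write $S(e)$ for the standard value of $\mathrm{sp}(\Pi e)$. For all stores and heaplets $D$:*

*(a) $\mathit{Supp}_D(e)=S(e){\downarrow}D$;*

*(b) $D\models\alpha$ if and only if $(\Pi\alpha)^\circ$ holds and $S(\alpha)=D$.*

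*Proof.* We first check the steps of a simultaneous structural induction. These steps do not depend on how the recursive symbols are interpreted. Note that the conjuncts added by $\Pi$ contribute no new support.

For (a), the operation ${\downarrow}D$ commutes with arbitrary unions, so only conditionals need attention. If $S(\gamma)\not\subseteq D$, both sides are undefined. Otherwise $\mathit{Supp}_D(\gamma)=S(\gamma)$, and (b) for $\gamma$ shows that both sides select the same branch.

For (b), part (a) says that $D$ fits $\alpha$ exactly when $D=S(\alpha)$. This settles clause 1. For the others, apply the induction hypothesis.

- Clause 2 says that both translations hold and $S(\alpha)=S(\beta)=D$, as required.
- Clause 3 says that the translated body holds and $x\in D=S(\alpha)$. The latter is equivalent to $x\in S(\alpha)$ together with $\{x\}\cup S(\alpha)=D$.
- In clause 4, $D_1$ and $D_2$ are forced to be the supports of the two subformulas concerned. So $D=D_1\cup D_2$ says that $D$ is the support of the whole formula. The two equations in the case of $*$ then follow from (a). In each case, what remains is the truth condition given by $\Pi$.

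This proves the lemma for expressions without recursive symbols, including all guards inside definitions.

Now run the support iterations of the two logics side by side. Statement (a) for the unknowns $I(\bar u)$ holds initially. It passes to successors by the structural steps, and to limits because ${\downarrow}D$ commutes with unions.

Next run the two iterations for predicates. Statement (b) for $R(\bar u)$ holds initially, since both sides are false. It passes to successors by the structural steps and the equation $S(R(\bar u))=S(\rho_R(\bar u))$. It passes to limits because both sides take disjunctions while supports stay fixed. A final structural induction covers all expressions. ∎

By (b), at most one heaplet of a global heap satisfies $\alpha$. By Lemma 2.1, satisfaction does not depend on the heap outside that heaplet. Moreover, the allocated heaplet satisfies $\alpha$ exactly when $\langle\Pi\alpha\rangle$ holds, and some subheaplet of it does so exactly when $(\Pi\alpha)^\circ$ holds and $S(\alpha)\subseteq A$. Hence an SL-FL triple is valid exactly when its translation is, with contracts translated as well.

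## 4 Automating Program Verification

### 4.1 Generating the Verification Condition

Let $\{\alpha\}P\{\beta\}$ be an FL triple with $n$ occurrences of atomic commands. Take copies $0,\dots,n$ of the variables, the fields, $A$, and the symbols $I,\mathit{Sp}_I$. Treat the variables as constants. A superscript $i$ puts unprimed symbols in copy $i$ and primed symbols in copy $i+1$. Viewing programs as lists of statements, with $\varepsilon$ the empty list, define

$$
\begin{aligned}
W_i(\varepsilon)=W_i(\mathsf{return};Q)&=\langle\beta\rangle^i,\\
W_i((\mathsf{if}\ \eta\ \mathsf{then}\ P_1\ \mathsf{else}\ P_2);Q)&=\mathit{ite}\bigl(\eta^i,\,W_i(P_1;Q),\,W_i(P_2;Q)\bigr),\\
W_i(c;Q)&=\mathrm{Safe}_c^i\land\bigl(\mathrm{Step}_c^i\land\mathrm{Frame}(X_c)^i\to W_{i+1}(Q)\bigr).
\end{aligned}
$$

The verification condition is the locational sentence

$$\mathrm{VC}:\quad \mathrm{Def}^0\land\dots\land\mathrm{Def}^n\land \mathit{nil}\notin A^0\land\langle\alpha\rangle^0\ \to\ W_0(P).$$

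It is *valid under fixpoint semantics* if $T\models\mathrm{VC}$. It is *valid under least fixpoint semantics* if it holds whenever every copy is standard.

**Lemma 4.1 (Exactness).** *The triple is valid if and only if $\mathrm{VC}$ is valid under least fixpoint semantics.*

*Proof.* A structure in which every copy is standard is a sequence of states $\sigma_0,\dots,\sigma_n$ that share their universe and immutable symbols. In such a structure every $\mathrm{Def}^i$ holds, and $\mathrm{Step}_c^i$ implies $\mathrm{Frame}(X_c)^i$ by Lemma 2.1(b). So we may delete these conjuncts.

The three equations now restate the definition of failure. Precisely, induction on the size of $Q$ shows that, for fixed $\sigma_0,\dots,\sigma_i$, the formula $W_i(Q)$ holds for all choices of the later states if and only if no run of $Q$ from $\sigma_i$ fails. The first equation checks the postcondition, and the second follows the branch taken. The third says that $c$ is safe and that no run of $Q$ fails from any successor $\sigma_{i+1}$. Take $i=0$ and $Q=P$. ∎

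### 4.2 Validating the Verification Condition

**Lemma 4.2 (Instantiation).** *From a locational sentence $\varphi$ over a signature satisfying (A1), one can compute quantifier-free sentences $\psi_0,\psi_1,\dots$ such that $T\models\varphi$ if and only if some $\psi_d$ is unsatisfiable modulo $T$.*

*Proof.* Put $\neg\varphi$ in prenex form and Skolemize. This gives $\forall\bar x\,\theta(\bar x)$, equisatisfiable with $\neg\varphi$ modulo $T$. The new functions map locations to locations, so (A1) still holds. Let $\psi_d$ be the conjunction of all $\theta(\bar t)$, where $\bar t$ ranges over ground location terms of depth at most $d$ built from $\mathit{nil}$ and the symbols of $\theta$.

A model of $\forall\bar x\,\theta$ satisfies every $\psi_d$. Conversely, suppose every $\psi_d$ is satisfiable modulo $T$. Compactness gives a model of $T$ and all the $\psi_d$, in the signature of $T$, $\theta$ and $\mathit{nil}$. Delete the locations that no ground term denotes. By (A1), what remains is a substructure. Its background sorts are unchanged, so it satisfies $T$. It satisfies every $\theta(\bar t)$, and every location in it is denoted by a term, so it satisfies $\forall\bar x\,\theta$. ∎

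The verifier applies $\Pi$ if the annotations are in SL-FL, builds $\mathrm{VC}$, and tests $\psi_0,\psi_1,\dots$ in turn. It accepts when one of them is unsatisfiable. Each test terminates by (A2).

**Theorem 4.3 (FO-Complete Program Verification).** *Assume (A1)–(A3), and interpret calls by their contracts as in Table 1. For every triple annotated in FL, or in SL-FL as defined in Section 3:*

1. *The triple is valid if and only if its VC is valid under least fixpoint semantics.*
2. *The verifier accepts if and only if the VC is valid under fixpoint semantics. In particular, it accepts only valid triples.*
3. *The verifier accepts whenever all the VCs that [1, §5] generates from the triple, or from its translation by $\Pi$, are valid under fixpoint semantics.*

*Proof.* By Lemma 3.1 it suffices to treat FL. Part 1 is Lemma 4.1. Part 2 follows from Lemma 4.2 and part 1, because standard structures are models of $T$.

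Part 3 only compares the two constructions. Suppose that a model of $T$ falsifies our VC. Following the equations for $W$, we find a path along which the branch conditions, $\mathrm{Step}$ and $\mathrm{Frame}$ all hold, and at whose end a safety condition or $\langle\beta\rangle$ is false. For this path and this check, [1] generates a VC whose hypotheses are a path formula, frame rules and copies of the definitions. Its assertions translate to our $e^\circ$ and $\mathrm{sp}(e)$, up to logical equivalence.

Interpret its initial symbols by copy $0$, each single-assignment variable by the value it receives, and each fresh field at a call by the field after that call. Interpret each new copy of $I$ and $\mathit{Sp}_I$ by our copy at that point. By induction along the path, its symbolic heap and allocated set denote our current heap and allocated set. Where it keeps the old recursive symbols, we have $X_c=\emptyset$, and $\mathrm{Frame}(\emptyset)$ keeps ours unchanged too.

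Its path formula now holds by $\langle\alpha\rangle^0$, the branch conditions and $\mathrm{Step}$. Its frame rules hold by $\mathrm{Frame}$, and its definitions by $\mathrm{Def}$. Its conclusion is the failed check. So that VC is not valid under fixpoint semantics. ∎

## 5 Related Work

The theorem, the logic SL-FL, the translation $\Pi$ (up to one conjunct) and the use of frame rules as hypotheses of the VC are due to Murali et al. [1]. Frame logic, the frame theorem and the encoding of supports by recursively defined relations come from [3]. Lemma 2.1 reproves that theorem by treating the frame rule as an invariant of the iteration.

Lemma 4.2 is a form of the completeness theorem of Löding, Madhusudan and Peña [2], proved by the usual Herbrand argument. Its use after Skolemization appears in [4, §2.3]. Ge and de Moura [5] give related results on complete instantiation. Elad, Murali and Shoham [6] translate a separation logic with determined heaplets and arbitrary fixpoints to first-order logic, and use Herbrand's theorem to analyse fold/unfold proofs of entailments.

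The formula $W$ is a weakest liberal precondition in the style of Dijkstra [7]. Taking one copy of the vocabulary per step is familiar from bounded model checking [8]. Our contribution is to show that these standard tools replace the VC machinery of [1] with no loss of proving power, and to treat SL-FL by the single Lemma 3.1.

## 6 Conclusions

FO-completeness holds for these logics because assertions, definitions, frame rules and commands can all be described by quantifying over locations alone. Parts 1 and 2 of Theorem 4.3 use nothing about the entries of Table 1 except that they are locational. They therefore hold for any further command that can be given such a row.

## A Executing Calls

A call whose safety condition holds can be *executed* by running the callee with allocated set $B$. Suppose it returns with an allocated set $C$ disjoint from $A\setminus B$. The caller then copies back the outputs and the contents of $C$, and continues with allocated set $(A\setminus B)\cup C$. This is the rule of [1, Appendix B], with the callee given the heaplet of its precondition.

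**Proposition A.1.** *Suppose that every callee satisfies its contract when executed. A triple that is valid under Table 1 remains valid when calls are executed, in either of these cases:*

*(a) the call row uses $X_c=B\cup C$;*

*(b) the call row uses $X_c=B$, allocation never returns a previously allocated cell, and arguments of $\mathit{Old}$ have supports inside that of the corresponding precondition.*

*Proof.* Take a failing run with executed calls. Each callee starts with its precondition satisfied, so it does not fault. It returns with its postcondition true and supported on $C$. By Lemma 2.1, this survives copying back. Each call is therefore a step of the table with $X_c=B\cup C$, which proves (a).

For (b), a cell in $C\setminus B$ was unallocated in every state before its call, and it arises in this way at only one call. In all those earlier states, give it the contents that it has just after the call. No earlier command reads or writes it, and it lies outside the support of every earlier assertion and $\mathit{Old}$ argument. By Lemma 2.1, the result is still a failing run. In this run, each call changes only cells in $B$. ∎

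Parts 1 and 2 of Theorem 4.3 hold for either row. With $X_c=B$, which is the rule of [1], some restriction on reuse is necessary. Let $g$ have precondition true and return a newly allocated cell with key $1$. That rule validates

$$\{\mathit{key}(x)=0\}\ \ \mathsf{free}(x);\ y:=g()\ \ \{\mathit{key}(y)=1\land x\ne y\},$$

although an allocator that reuses cells may return $x$.

## B Differences from the Printed Definitions

***Supports of SL-FL conditionals.*** The printed equation in [1, §4.1] selects the first branch only if both the guard and that branch hold. Then $\mathit{ite}(\mathit{true},x\mapsto_f y,\mathit{true})\lor\mathit{true}$ holds on both $\emptyset$ and $\{x\}$ when $f(x)=y$ and $x\neq\mathit{nil}$, which contradicts uniqueness of heaplets. We test the guard alone, as the prose and the translation in [1] do.

***The SL-FL quantifier.*** We keep the printed semantics and add the conjunct $x\in \mathit{Sp}(\Pi\alpha)$ to the translation. Without it, the unsatisfiable formula $\exists y.(x\mapsto_f y:\mathit{true})$ would have a valid translation.

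***Terms and recursion in SL-FL.*** These are only outlined in [1], and Section 3 spells out the reading that matches FL. The SL-FL grammar explicitly excludes only recursive relations from guards. Recursive functions must also be excluded for the translation to land in FL, and (A3) does this inside definitions.

***Commands.*** Allocation may return any unallocated location other than $\mathit{nil}$. This follows the formal rule in [1, Appendix B], whose accompanying prose instead describes an allocator without reuse. A field update requires only the updated cell to be allocated, as in the prose and the VCs of [1]. Our VC also states the invariant $\mathit{nil}\notin A$ explicitly.
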